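# Demonstration, Practice, and Coaching: Learning Action Schemas Without a Planning Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Action schemas can be learned from a teacher's traces with few mistakes, but the known guarantees assume a planner that can solve whatever model has been learned. We ask when learning and planning *together* take polynomial time. For web-service descriptions, modeled as delete-free STRIPS schemas with any number of parameters, we give a complete answer in terms of the graph that links parameters sharing a precondition. When the schemas are known, the boundary is bounded treewidth. We prove that for an agent that watches demonstrations, it is bounded *vertex cover*. If the agent may also practice after a demonstration, it is bounded *vertex integrity*. If the teacher will finish a partly specified action, it is bounded *treewidth* again. The lower bounds rest on standard circuit assumptions. We also derive propositional STRIPS domains in which planning is easy, yet every polynomial-time agent makes superpolynomially many mistakes despite optimal demonstrations and practice.

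## Introduction

An *action schema* describes what an action requires and what it changes, independently of the objects it is applied to. Walsh and Littman (2008) showed why a teacher helps in learning such descriptions. Trial and error can take exponentially many mistakes, while an agent that is shown solution traces makes only polynomially many. Their agent keeps every precondition that no trace has refuted and gives the resulting model to a complete planner.

That planner is assumed to be free, and the assumption matters even when the true domain is easy. A teacher may follow conventions that the domain does not require. The learner mistakes them for preconditions, and satisfying them all can be NP-hard. Web services, a main motivation of that work, are a natural place for this to happen. A service can have dozens of parameters, so choosing the arguments of a single call is already a constraint satisfaction problem.

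This paper determines what a teacher is worth to an agent that must do its own planning. We study three kinds of teaching. With a free planner, the weakest of them already suffices for every service. Without one, they form a strict hierarchy, and each has an exact boundary (Table 1).

| What the agent is given | Tractable exactly when precondition graphs have | Examples beyond the boundary |
|---|---|---|
| Demonstrations | bounded vertex cover number | disjoint edges |
| Demonstrations and practice | bounded vertex integrity | disjoint stars, disjoint paths |
| A coach | bounded treewidth | grids |

Table 1: The boundaries of polynomial-time learning and planning (Theorem 1).

The middle row needs two new ideas. The algorithm overwrites a demonstration piece by piece until nothing but a few of its values remains, so that one practice call always teaches something. The lower bound builds a lock from secretly interleaved preconditions. To an agent without the key, a forest of constraints then behaves like an arbitrary NP-hard problem.

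## Learning Web-Service Descriptions

### Service Descriptions

A domain has $P$ predicates of arity at most $n$, where $n\ge2$ is a constant. It has $A$ services, each with at most $m$ parameters. We do **not** treat $m$ as a constant. A *fluent* of a service is a predicate applied to its parameters, so a service has at most $N=Pm^n$ fluents. Service $a$ is described by two sets of fluents, $a$.PRE and $a$.ADD.

A *state* is a set of grounded fluents. A *binding* $x$ maps parameters to objects, which need not be distinct. The call $a(x)$ succeeds in state $s$ if $x(a.\mathrm{PRE})\subseteq s$, and the new state is then $s\cup x(a.\mathrm{ADD})$. Otherwise the call fails, the state is unchanged, and no reason is given.

We exclude deletes and object creation. With deletes, planning is PSPACE-hard even for known schemas (Bylander 1994). With object creation, the number of reachable facts need not be polynomial.

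The *precondition graph* of $a$ has the parameters of $a$ as vertices. Two are adjacent if they occur together in a fluent of $a$.PRE. Besides treewidth, we use two measures of a graph.

- The *vertex cover number* is the least size of a set of vertices that meets every edge.
- The *vertex integrity* (Barefoot, Entringer, & Swart 1987) is the minimum, over vertex sets $U$, of $|U|$ plus the size of the largest component left by removing $U$.

Bounded vertex cover number implies bounded vertex integrity, which implies bounded treewidth. The examples in Table 1 show that neither converse holds.

### Service Learning Problem

The agent knows the predicates and the parameter lists, but not the descriptions or their graphs. Each episode presents a *task*: a set of at most $D$ objects, a state $s_0$, and a set $\mathcal G$ of grounded goal fluents. The agent makes calls and sees their outcomes until it reaches the goal or announces "no plan". The descriptions are the same in all episodes.

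**Definition 1.** *We consider three settings.*

- ***Demonstration.*** *If the agent announces "no plan" and the goal is reachable, the teacher shows a trace of calls and states from $s_0$ to the goal, in which every call adds a fact. The episode then ends.*
- ***Practice.*** *In addition, after seeing the trace, the agent may make further calls from the state it had reached before the episode ends.*
- ***Coaching.*** *In addition, the agent may give the teacher a service and a partial binding. The teacher returns a completion that succeeds in the current state, or reports that none exists.*

The teacher may choose arbitrarily among correct answers.

**Definition 2.** *A* mistake *is a failed call, a successful call whose result the agent mispredicted, a wrong "no plan", or a request to the coach.*

Every plan-prediction mistake in the sense of Walsh and Littman involves a mistake in this sense.

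An agent, possibly randomized, is *polynomial-time* if episode $t$ takes time polynomial in $A,P,m,D$ and $t$. This includes the time to read whatever it has stored. A class $\mathcal C$ of graphs is *tractable* in a setting if some polynomial-time agent makes at most $\mathrm{poly}(A,P,m,D)$ mistakes in expectation. The bound must hold for every teacher, every task sequence, and every domain whose precondition graphs lie in $\mathcal C$.

The *clique hypothesis* says that there is no constant $c$ such that, for every $k$, the $k$-Clique problem on $v$ vertices has circuits of size $O(v^c)$. It is the circuit form of FPT $\ne$ W[1], and it implies NP $\not\subseteq$ P/poly. Our main result combines Theorems 2–7 below.

**Theorem 1.** *Assume the clique hypothesis, and let $\mathcal C$ be any class of graphs closed under isomorphism and vertex deletion.*

1. *$\mathcal C$ is tractable with demonstrations if and only if its vertex cover number is bounded.*
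2. *$\mathcal C$ is tractable with practice if and only if its vertex integrity is bounded.*
3. *$\mathcal C$ is tractable with coaching if and only if its treewidth is bounded.*

The "if" directions are unconditional. Their agents are deterministic, their mistake bounds do not depend on $D$, and their running times do not depend on $t$. The "only if" directions of the first two parts need only NP $\not\subseteq$ P/poly.

### Prior Work on Schema Learning

Early systems combined several sources of experience. OBSERVER learned by observation and practice (Wang 1995), and TRAIL called on a teacher when it could not proceed (Benson 1996). Walsh and Littman (2008) proved an $O(APm^n)$ mistake bound for learning from traces with constant $m$, and an exponential lower bound without a teacher.

Later work extended the approach to other hypothesis classes (Walsh *et al.* 2010; Mehta, Tadepalli, & Fern 2011) and to models that are guaranteed safe to execute (Stern & Juba 2017; Juba, Le, & Stern 2021; Aineto & Scala 2024). These guarantees leave planning to an external planner. Khardon (1999) avoids the planner by learning the teacher's strategy, which must then belong to a learnable class.

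For known schemas, finding an applicable binding amounts to evaluating a conjunctive query (Corrêa *et al.* 2020). Grohe, Schwentick, and Segoufin (2001) showed that bounded treewidth is the boundary for that problem.

Hiding the model can make an easy problem hard. Bei, Chen, and Zhang (2013) show this for constraint problems solved by trial and error. Kosoy and Pathak (2026) show it for robust bandits by hiding a clique, in the same spirit as our Theorem 3. We know of no earlier classification for learning schemas from a teacher.

### A Common Learning Loop

All three of our agents run Algorithm 1. It keeps lists $Pre[a]$ and $Add[a]$ and prunes them by the usual elimination rule (Valiant 1984; Wang 1995). To *update* on a successful call $a(x)$, we remove from $Pre[a]$ the fluents that were false under $x$ before the call, and from $Add[a]$ those that were false after it.

A *subgoal* in state $s$ is a pair $(a,\pi)$, where $\pi$ binds exactly the variables of some $e\in Add[a]$ and $\pi(e)\notin s$. There are at most $AND^n$ subgoals. The subroutine FIND$(a,\pi,s)$ returns either a binding that extends $\pi$ or nothing. The agents differ only in FIND and REPAIR.

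**Algorithm 1** Service-Learn

```
 1: for every a, Pre[a] := Add[a] := all fluents of a
 2: for each episode (s0, G) do
 3:   s := s0
 4:   while G ⊄ s and FIND(a, π, s) returns some x for a subgoal (a, π) do
 5:     call a(x), predicting s ∪ x(Add[a])
 6:     if the call succeeds, update, and let s be the new state
 7:   if G ⊄ s then announce "no plan"
 8:   if the teacher shows a trace then
 9:     let a(x*) be its first call whose result is not contained in s
10:     choose a subgoal (a, π) that x* extends, and update on a(x*)
11:     if Pre[a] did not shrink then REPAIR(a, π, s, x*)
```

**Lemma 1.** *Throughout Algorithm 1:*

1. *$a.\mathrm{PRE}\subseteq Pre[a]$ and $a.\mathrm{ADD}\subseteq Add[a]$.*
2. *At most $AN$ successful calls are mispredicted, and every other successful call in line 5 enlarges $s$.*
3. *The subgoal in line 10 exists, and FIND has just returned nothing on it. If $Pre[a]$ does not shrink, then $x^*$ satisfies $Pre[a]$ in $s$.*

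*Proof.* An update never removes a true precondition or effect, which gives the first claim. The result of a successful call is therefore contained in the prediction. If they differ, the update shrinks $Add[a]$, and this can happen at most $AN$ times. If they agree, the result contains the subgoal's fact, which was not in $s$.

The trace starts in $s_0\subseteq s$ and ends in a state containing $\mathcal G\not\subseteq s$. So the call in line 9 exists, and the state before it is a subset of $s$. The call adds a fact $x^*(e)\notin s$ with $e\in a.\mathrm{ADD}$, so $x^*$ extends a subgoal. The loop ended because FIND returned nothing on every subgoal. If $Pre[a]$ does not shrink, $x^*$ satisfies it in a subset of $s$, and hence in $s$. □

A state has at most $PD^n$ facts. So the loop takes polynomial time whenever the subroutines do and only polynomially many calls fail.

If FIND is an exact solver for $Pre[a]$, every wrong "no plan" shrinks a list, and there are at most $2AN$ mistakes in every domain. This is the Walsh–Littman guarantee in our setting. It uses neither practice nor coaching.

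### Learning from Demonstrations

With a small vertex cover, the agent can guess the cover and ignore most spurious preconditions.

**Theorem 2.** *If all precondition graphs have vertex cover number at most a constant $c$, then a polynomial-time agent makes at most $A(2N+(m+1)^c)$ mistakes with demonstrations.*

*Proof.* For each service, list the sets of at most $c$ parameters. FIND takes the first set $U$ on the list. It seeks an extension of $\pi$ that satisfies those fluents of $Pre[a]$ having at most one variable outside $U$. Once values on $U$ are fixed, the other parameters can be chosen independently, so this takes polynomial time. If the resulting call fails, $U$ is removed from the list.

When $U$ is a vertex cover, every true precondition has at most one variable outside $U$, so the call succeeds. Thus the list never empties, and at most $A(m+1)^c$ calls fail.

When FIND returns nothing, no extension of $\pi$ satisfies $Pre[a]$. By Lemma 1, each wrong "no plan" then shrinks $Pre[a]$, and REPAIR is never reached. There are at most $AN$ such mistakes and at most $AN$ mispredictions. □

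Our lower bounds turn an agent into circuits by hard-wiring what it has learned. This use of a teacher's answers as advice goes back to Krajíček, Pudlák, and Takeuti (1991).

**Lemma 2.** *Let $Y\subseteq\{0,1\}^\ell$ be the set of inputs that have a witness, where witnesses can be checked by a circuit of size $S$. Suppose that for every nonempty $Y'\subseteq Y$, some circuit of size $S$ finds witnesses for at least a fraction $\rho$ of $Y'$. Then a circuit of size $O(S\ell/\rho)$ decides $Y$.*

*Proof.* Repeatedly apply the hypothesis to the members of $Y$ not yet solved. After $\lceil\ell/\rho\rceil$ rounds, at most $2^\ell e^{-\ell}<1$ remain. Run all these circuits, and accept if any output is a witness. □

We apply the lemma by drawing tasks independently and uniformly from $Y'$. Suppose that, with probability at least $\rho$, the agent makes a call in episode $t$ from which a witness can be read, having seen nothing in that episode but the task and failures. Its stored information and random bits are independent of that task. By averaging, we can fix them so that this happens for a fraction $\rho$ of $Y'$. The required circuit simulates this one episode and answers every call with failure.

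Two conventions simplify the constructions. First, we clock the agent, so that it ends each episode within its time bound on every history. Second, we may use any *subgraph* of a member of $\mathcal C$ as a precondition graph. The induced subgraph on the same vertices is in $\mathcal C$, and its extra edges can be supplied by a predicate that holds of all pairs of objects. In every construction there is one service, its only effect is *Done*, and the goal is *Done*.

**Theorem 3.** *If $\mathcal C$ has unbounded vertex cover number and is tractable with demonstrations, then NP $\subseteq$ P/poly.*

*Proof.* Members of $\mathcal C$ contain arbitrarily large matchings, so we may use any graph made of disjoint edges and isolated vertices. We solve the NP-complete problem of deciding whether a graph on $v\ge3$ vertices has a clique of size $k=\lceil v/2\rceil$.

The service has $v^3$ groups of $k$ parameters. From each group, independently, choose a uniformly random pair $X_i,X_j$ and make *Edge*$(X_i,X_j)$ a precondition. A task lists the edges of an input graph that has a $k$-clique. The teacher binds every group to the first such clique, which works for every choice of pairs.

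A call is *revealing* if it binds some group to a $k$-clique. Any other call has a nonadjacent pair in every group. Over the choice of preconditions, it succeeds with probability at most $(1-v^{-2})^{v^3}\le e^{-v}$.

Let the positive integer $M=\mathrm{poly}(v)$ bound the expected number of mistakes, and put $L=4M$. For large $v$, we have $Le^{-v}\le1/2$. Fix $Y'$ and consider an *ideal run*, in which every call is answered with failure and every "no plan" with the teacher's trace. Stop at the first revealing call or at the $L$th mistake. Every completed episode contains a mistake, so the run lasts at most $L$ episodes. It does not depend on the chosen pairs.

Let $E$ be the event that the ideal run reaches $L$ mistakes. Given any such run, its calls number at most $L$, and none is revealing. With probability at least $1/2$ they all really fail, and then the real run is identical. Hence $M\ge L\Pr[E]/2$, so $\Pr[E]\le1/2$.

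For some $t\le L$, the ideal run therefore makes a revealing call in episode $t$ with probability at least $1/(2L)$. Lemma 2 gives circuits of polynomial size. □

An agent that knew the description could solve each of these tasks by finding a single edge.

### Learning with Practice

Suppose that removing a small set $U$ leaves only small components. The agent can afford to guess $U$, but there are too many partitions of the remaining parameters to guess the components. It can keep a list of candidate components. However, assembling a partition from that list is an exact cover problem, which is NP-hard in general.

The agent avoids this problem because it never needs a partition. In a successful call, a true component can be overwritten by any locally valid values, and the call still succeeds. The agent treats every candidate as if it had this property and lets overlapping candidates overwrite one another.

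Fix $c$. A *hub* is a set $U$ of at most $c$ parameters. For each service and hub, the agent keeps an ordered list of *blocks*. Initially these are all nonempty sets $B$ disjoint from $U$ with $|U|+|B|\le c$. A hub is *alive* if its blocks cover every parameter outside it.

Let $U$ be the first living hub and $B_1,\dots,B_r$ its blocks. Let $W$ consist of $U$ and the variables bound by $\pi$, and let $u$ be an extension of $\pi$ to $W$. Define $y_i(u)$ to be the lexicographically first assignment to $B_i\setminus W$ that, together with $u$, satisfies in $s$ every fluent of $Pre[a]$ whose variables lie in $U\cup B_i$. If all these assignments exist, obtain $z(u)$ from $u$ by writing $y_1(u),\dots,y_r(u)$ in order, with later values replacing earlier ones.

**Algorithm 2** Overwrite

```
FIND(a, π, s):
 1: for each extension u of π to W do
 2:   if z(u) exists and satisfies Pre[a] in s, return z(u)
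 3: return nothing

REPAIR(a, π, s, x*):
 4: u := the restriction of x* to W;  z_0 := x*
 5: for i = 1..r, let z_i be z_(i-1) overwritten with y_i(u)
 6: let i be least such that z_i violates Pre[a] in s
 7: call a(z_i), predicting s ∪ z_i(Add[a])
 8: if the call succeeds, update; otherwise delete B_i from the list of U
```

**Theorem 4.** *If all precondition graphs have vertex integrity at most a constant $c$, then a polynomial-time agent makes at most $2A(N+(2m+1)^c)$ mistakes with practice. It makes at most one practice call per demonstration.*

*Proof.* Both subroutines take polynomial time for fixed $c$ and $n$. A binding returned by FIND satisfies $Pre[a]$, so it succeeds.

We first check that REPAIR is well defined. By Lemma 1, $x^*$ satisfies $Pre[a]$ in $s$, so every $y_i(u)$ exists. The blocks cover all parameters outside $W$, so $z_r=z(u)$. FIND returned nothing, so $z_r$ violates $Pre[a]$. The index in line 6 therefore exists and is at least 1.

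Next we show that some hub is always alive. Let $U^*$ witness that the vertex integrity is at most $c$. The components left by removing $U^*$ are initially blocks of $U^*$. Suppose line 6 selects one of them, $B_i$, while $U=U^*$. Consider any true precondition $e$.

- If $e$ has no variable in $B_i$, it has the same truth value under $z_i$ as under $z_{i-1}$. It is true, because $z_{i-1}$ satisfies $Pre[a]$.
- Otherwise, all variables of $e$ lie in $U^*\cup B_i$. It is true by the definition of $y_i(u)$.

So the call succeeds, and $B_i$ is not deleted. Thus $U^*$ keeps all its components and stays alive.

Each wrong "no plan" now has one of two consequences. It may shrink $Pre[a]$, through the trace or a successful practice call, which happens at most $AN$ times. Otherwise it leads to one failed call and the deletion of a block. A service has at most $(2m+1)^c$ pairs of a hub and a block, and each deletion accounts for two mistakes. Adding at most $AN$ mispredictions gives the bound. □

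### Example

Consider a service with parameters $X_1,\dots,X_4$, preconditions *Near*$(X_1,X_2)$ and *Near*$(X_3,X_4)$, and effect *Done*. The teacher always chooses four mutually near objects, so $Pre$ consists of all *Near*$(X_i,X_j)$ with $i\ne j$. Suppose the current hub is empty and its remaining blocks are $\{1,2\},\{2,3\},\{3,4\}$.

In the next task, *Near* holds between **b** and **c**, and between any two distinct objects among **p**, **q**, **r**, **t**. Every block proposes (**b**, **c**). Overwriting gives (**b**, **b**, **b**, **c**), which violates $Pre$, so the agent announces "no plan". The teacher shows (**p**, **q**, **r**, **t**). The agent practices (**b**, **c**, **r**, **t**), which succeeds and removes every fluent linking the two halves.

If the task recurs, the agent errs once more. The block $\{2,3\}$ is now unconstrained and proposes (**b**, **b**). The practice call (**b**, **b**, **b**, **t**) fails, so that block is deleted. From then on, the agent finds (**b**, **c**, **b**, **c**) unaided.

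### Limits of Practice

One might expect practice to handle every forest, one leaf at a time. It does not. A *$k$-fork* is a tree with a center, $k$ left vertices, and $k$ right vertices, in which no edge joins the left side to the right side. Paths and stars on $2k+1$ vertices are examples.

**Lemma 3.** *If $\mathcal C$ has unbounded vertex integrity, then for all $k$ and $q$ some member of $\mathcal C$ contains $q$ disjoint $k$-forks as subgraphs.*

*Proof.* In a member of $\mathcal C$, take a maximal family of disjoint subtrees with $4k$ vertices each. Removing them leaves components with fewer than $4k$ vertices. If the family has fewer than $q$ trees, the vertex integrity is below $4kq$. So some member contains $q$ such trees.

Each tree has a vertex whose removal leaves branches of size at most $2k$. Make it the center. If some branch has at least $k$ vertices, put that branch on the left. Otherwise, put branches on the left until they contain at least $k$ vertices. Either way, the left side has between $k$ and $2k$ vertices, leaving at least $2k-1\ge k$ for the right. Prune leaves until each side has exactly $k$. □

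**Theorem 5.** *Assume NP $\not\subseteq$ P/poly, and fix $k$. Suppose members of $\mathcal C$ contain arbitrarily many disjoint $k$-forks. Then every polynomial-time agent with practice makes $\Omega(m^{k/2})$ expected mistakes, for infinitely many $m$, on some domain with $A=1$, $P\le m$, and $D=12$.*

*In particular, a class of unbounded vertex integrity is not tractable with practice. For such a class and any $\varepsilon>0$, the lower bound is $2^{m^{1-\varepsilon}}$ if the agent's time bound does not depend on $t$.*

*Proof.* We reduce from 3-colorability on vertex set $[v]$, where $v\ge3$.

*The domain.* The objects are the three colors and the nine ordered pairs of colors. There is a parameter $Z_{ij}$ for each $i<j$. For each $i\in[v]$ and $h\in[k]$, there is a *pool* $Y_{i,h}$ of $v-1$ further parameters. Thus $m=(2k+1)\binom v2$. The secret *key* consists of independent, uniformly random bijections

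$$\sigma_{i,h}:[v]\setminus\{i\}\to Y_{i,h}.$$

Take $\binom v2$ disjoint $k$-forks from a member of $\mathcal C$, one for each $i<j$. The center of fork $ij$ is $Z_{ij}$, its $h$th left vertex is $\sigma_{i,h}(j)$, and its $h$th right vertex is $\sigma_{j,h}(i)$. Every key gives the same graph up to isomorphism.

An edge from a center to a left vertex requires that vertex to be the first color of the center's pair. An edge from a center to a right vertex requires the second color. Every other edge requires equality. Finally, there is a unary precondition $Ok_{ij}(Z_{ij})$. In the task for an input graph, $Ok_{ij}$ holds of the six unequal pairs if $ij$ is an edge, and of all nine pairs otherwise. Including *Done* and the always-true predicate, there are $\binom v2+5\le m$ predicates.

*The lock.* Given a call whose centers satisfy the $Ok$ fluents, let $\chi_i(j)$ be the color that the center for $\{i,j\}$ assigns to $i$. The call succeeds exactly when, for all $i,h,j$, the parameter $\sigma_{i,h}(j)$ is bound to $\chi_i(j)$.

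A call is *honest* if, for some proper coloring $\gamma$ of the input graph, it binds every $Z_{ij}$ to $(\gamma_i,\gamma_j)$ and every member of $Y_{i,h}$ to $\gamma_i$. Honest calls succeed under every key. The teacher always shows the first honest call.

We claim that any fixed dishonest call succeeds with probability at most $(v-1)^{-k}$ over the key. There are three cases.

- If it violates an $Ok$ fluent, it always fails.
- If every $\chi_i$ is constant, these constants form a proper coloring. Since the call is dishonest, some pool member is bound to something else, and the call always fails.
- Otherwise some $\chi_i$ is not constant. Choose a color it takes, and let $J$ be the set of indices where it does so. Then $0<|J|<v-1$. For each $h$, success requires $\sigma_{i,h}$ to map $J$ onto the members of $Y_{i,h}$ bound to that color. This has probability at most $1/\binom{v-1}{|J|}\le1/(v-1)$, independently for each $h$.

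*The reduction.* Suppose that, for all large $v$, the agent makes at most $M=\lfloor(v-1)^k/8\rfloor$ expected mistakes. Put $L=4M$ and fix $Y'$. Consider an ideal run in which exactly the honest calls succeed, during practice as well as before it. Stop after $2L$ episodes or at the $L$th mistake.

This run is independent of the key and contains at most $L$ dishonest calls. Given the run, they all really fail with probability at least $1-L(v-1)^{-k}\ge1/2$. As in Theorem 3, the ideal run therefore reaches $L$ mistakes with probability at most $1/2$.

When it does not, more than half of its $2L$ episodes have no mistake. So some episode $t\le2L$ has no mistake with probability at least $1/4$. Such an episode begins with an unaided honest call, which yields a proper coloring. Since $t$ is polynomial in $v$, Lemma 2 gives polynomial-size circuits for 3-colorability. This contradiction proves the $\Omega(m^{k/2})$ bound.

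If vertex integrity is unbounded, Lemma 3 lets us choose any $k$, which rules out every polynomial mistake bound. If the time bound does not depend on $t$, the circuits remain polynomial when $k=v^j$ for a constant $j$. Then $m\le2v^{j+2}$ and $M\ge2^{v^j}$ for large $v$. Taking $j$ large enough gives the last claim. □

With the key, these tasks are trivial: choose any allowed pair at each center and copy its colors along the fork. The agent may know everything about the domain except the key.

### Learning with a Coach

A coach responds to choices that the agent has made, much as in interactive imitation learning (Ross, Gordon, & Bagnell 2011). The agent can use this to reach a point from which the teacher *must* break one of its conventions.

We use the standard local consistency test (Freuder 1990; Dalmau, Kolaitis, & Vardi 2002). Fix $w$. A partial binding $\tau$ is *consistent* in $s$ if there is a nonempty family of partial bindings, each on at most $w+1$ parameters, with three properties:

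- Each member agrees with $\tau$ and satisfies the fluents of $Pre[a]$ whose variables it binds.
- The family is closed under restriction.
- Each member on at most $w$ parameters extends within the family to any further parameter.

For fixed $w$, this can be tested in polynomial time. Start from all partial bindings with the first property, and delete violators of the other two until none remains.

**Lemma 4.** *Suppose the precondition graph of $a$ has treewidth at most $w$. If $\tau$ extends to a binding satisfying $Pre[a]$, then $\tau$ is consistent. If $\tau$ is consistent, then it extends to a binding satisfying $a.\mathrm{PRE}$.*

*Proof.* For the first claim, take all restrictions of the satisfying binding to at most $w+1$ parameters.

For the second, root a tree decomposition whose bags have size at most $w+1$. Give the root bag a member of the family. For each child bag, restrict its parent's member to the shared parameters and extend it within the family. These choices agree on overlaps and define an extension of $\tau$. The variables of each true precondition form a clique, so they lie in one bag. That precondition belongs to $Pre[a]$ and is therefore satisfied. □

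**Theorem 6.** *If all precondition graphs have treewidth at most a constant $w$, then a polynomial-time agent makes at most $2AN$ mistakes with coaching, and none of its calls fails.*

*Proof.* FIND returns nothing if $\pi$ is inconsistent. Otherwise it binds the remaining parameters one at a time, keeping the partial binding consistent. If it binds them all, it returns the result, which succeeds by Lemma 4.

Suppose it reaches a consistent $\tau$ for which no value of the next parameter is consistent. It gives $\tau$ to the coach and returns the coach's completion, which exists by the second part of Lemma 4. This completion violates $Pre[a]$. If it did not, the first part of the lemma would make its value for the next parameter consistent. So the update on this call shrinks $Pre[a]$.

When FIND returns nothing, no extension of $\pi$ satisfies $Pre[a]$. By Lemma 1, a wrong "no plan" also shrinks $Pre[a]$, and REPAIR is never reached. Requests and wrong announcements together number at most $AN$, and so do mispredictions. □

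This matches the bound for a free planner, although the agent never computes a tree decomposition. Beyond bounded treewidth, planning itself is the obstacle. We adapt the reduction of Grohe, Schwentick, and Segoufin (2001).

**Theorem 7.** *Under the clique hypothesis, no class of unbounded treewidth is tractable with coaching.*

*Proof.* For every $k$, every graph of sufficiently large treewidth has the $k\times k$ grid as a minor (Robertson & Seymour 1986). So we may use a graph made of disjoint trees $T_{ij}$, one per grid cell, with one edge between the trees of neighboring cells.

Given an input graph on $v$ vertices, let the objects be the ordered pairs of its vertices. Edges within a tree require equality. Edges between trees in the same row require equal first coordinates, and those in the same column require equal second coordinates. A unary precondition on one parameter of $T_{ij}$ requires the two coordinates to be equal if $i=j$ and adjacent otherwise.

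A successful call gives cell $(i,j)$ a pair $(\alpha_i,\alpha_j)$, where $\alpha_1,\dots,\alpha_k$ form a clique. Conversely, every $k$-clique gives a successful call.

For fixed $k$, both $m$ and $P$ are constant. A tractable agent therefore makes at most $M=O(v^c)$ expected mistakes, with $c$ independent of $k$. For any $Y'$, one of the first $2M$ episodes has no mistake with probability at least $1/2$. That episode begins with an unaided successful call. Lemma 2 gives circuits for $k$-Clique of size $O(v^{c'})$, with $c'$ independent of $k$. □

## Learning STRIPS Operators

The limits of demonstration and practice do not depend on long parameter lists. They also arise in the original setting of Walsh and Littman, where arities are constant and actions may delete facts.

**Corollary 1.** *Assume NP $\not\subseteq$ P/poly. There is a family of propositional STRIPS domains and tasks for which shortest plans can be computed from the schemas in polynomial time, but no polynomial-time agent has a polynomial mistake bound. This holds even if only one action's preconditions are unknown, the teacher shows shortest plans from $s_0$, and the agent may restart an episode at will. If the agent's time bound does not depend on $t$, it makes $2^{S^{\Omega(1)}}$ mistakes for infinitely many domain sizes $S$.*

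*Proof.* We simulate one call to the service of Theorem 5 by a sequence of propositional actions. Step-counter propositions, each deleted when the next is added, enforce the order. The initial state records the service's initial facts and their complements.

The first $m$ steps each choose and record the value of one parameter. Then there is one step for each fluent $e$ of the service. For each assignment to the variables of $e$, that step has two actions, both requiring the corresponding recorded values. One requires the grounded fact and adds $Holds_e$. The other requires its complement. A final action requires the last counter and $Holds_e$ for every true precondition $e$, and adds *Done*.

The domain has size polynomial in $m$, and only the final action depends on the key. Every execution that reaches this action has recorded a binding, and the action succeeds exactly when that call would. Given the key, a successful binding is easy to find. Every execution that first reaches the goal has the same length, so the resulting plan is shortest.

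An agent for these domains gives an agent for the service. We simulate the bookkeeping actions and restarts, make a call whenever the final action is tried, and expand each demonstrated binding into its trace. Each failed call or wrong "no plan" is a mistake of the original agent. Theorem 5 now gives both bounds. □

In these domains, a teacher willing to start from the agent's *current* state acts as a coach. Where a demonstration starts is of little consequence in the analysis of Walsh and Littman. Once planning time is counted, it can decide whether efficient learning is possible.

## Conclusions

We determined when service descriptions can be learned and used in polynomial time under three kinds of teaching. Demonstrations suffice exactly for bounded vertex cover number. Practice extends the boundary to bounded vertex integrity, which gives a computational reason for systems that both observe and practice. Coaching extends it to bounded treewidth, the same boundary as for known schemas.

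The lower bounds are conditional, and they use teachers that are correct but choose unhelpfully among valid plans. The algorithms do not cover deletes or object creation. Extending the classification to tractable fragments with those features is a natural next step.
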